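# A Necessary and Sufficient Condition for Long-Time Probability Flow Residual Bounds for Fokker–Planck Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability flow solvers for Fokker–Planck (FP) equations minimize a residual loss weighted by their own density. Wu and Liao bounded the Kullback–Leibler (KL) error of such a solver by an exponentially discounted integral of this loss. They assumed that the unknown solution satisfies a logarithmic Sobolev inequality (LSI) uniformly in time. We remove this assumption and determine exactly when such a bound holds for all initial densities. For bounded, uniformly elliptic diffusion matrices that may depend on state and time, and under a one-sided Lipschitz condition, the bound holds if and only if the transition laws contract large distances in the 1-Wasserstein metric. An equivalent condition is that they satisfy a uniform Poincaré inequality. No tail, moment or boundary flux condition is required, and the constants have no explicit dependence on the dimension. When the condition fails, the classical Girsanov constant $1/4$ cannot be lowered, even for residuals in the remote past. We also construct a one-dimensional equation for which every solution obeys the error bound although none satisfies a time-uniform LSI.

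## 1. Introduction

The FP equation governs the density of a diffusion process, and it underlies uncertainty quantification in molecular dynamics, chemical kinetics and finance. Grids are unaffordable in high dimension. One alternative is to transport the initial density along a learned velocity field, using the probability flow formulation [2]. Self-consistent velocity matching [3, 4], score-based transport modeling [5, 6], and the adaptive probability flow residual minimization (A-PFRM) method of Wu and Liao [1] all follow this approach.

The accuracy of these methods rests on estimates of the KL error $H(t)$ in terms of the residual. Write $L$ for the mean squared residual under the approximate density, and $L_D$ for the same quantity weighted by the inverse diffusion matrix. Girsanov's theorem or an entropy computation gives

$$H(t)\le \frac14\int_0^t L_D(r)\,dr. \tag{1}$$

Estimates of this type appear in Bogachev, Röckner and Shaposhnikov [7] and in Boffi and Vanden-Eijnden [5]. They allow the error to grow linearly in time. The main theorem of [1] replaces (1) by

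$$H(t)\le\frac1{2\lambda}\int_0^t e^{-\alpha\lambda(t-r)}L(r)\,dr, \tag{2}$$

where $\lambda$ is the ellipticity constant. It assumes that certain boundary fluxes vanish and that the exact solution satisfies an LSI with constant $\alpha$ at all times. The same mechanism is used for propagation of chaos in [8]. The LSI hypothesis concerns the unknown solution. It fails for heavy-tailed initial data and degenerates for well-separated modes.

Several works establish related long-time properties from the coefficients. Monmarché, Ren and Wang [9] prove a time-uniform LSI for additive noise, either at high diffusivity or by perturbation. Contraction in the Wasserstein distance $W_1$ under dissipativity at large distances is established in [10, 11], and contraction in $W_2$ for additive noise is studied in [12, 13]. The closest recent work is that of Lu [14]. For gradient drifts dissipative at large distances and additive noise, it proves uniform Poincaré and logarithmic Sobolev inequalities for the transition laws at every temperature, together with Wasserstein and entropic contraction. It also describes entropy bounds of Lu, Mattingly and Wang for some non-gradient drifts. These results can supply sufficient conditions for bounds like (2). To our knowledge, no necessary and sufficient condition has been given.

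This work makes three contributions. First, we show that (2) remains true, up to an explicit factor and for every initial density, when $\alpha$ is only a *Poincaré* constant of the *transition laws*. We derive this inequality from a contraction condition that can be checked on the coefficients. Non-gradient, time-dependent drifts and state-dependent noise are allowed, with no smallness assumption. Second, we prove that the condition is necessary, identify the best decay rate, and obtain a dichotomy: either old residuals are forgotten exponentially fast, or their weight $1/4$ in (1) cannot be reduced at all. Third, we give an equation covered by our theorem for which no solution satisfies a time-uniform LSI. The theorem therefore cannot be obtained by verifying the hypothesis of [1] in more cases.

Section 2 sets up the problem. Section 3 contains the analysis, which leads to Theorem 9. Section 4 treats test problems, and Section 5 concludes.

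## 2. Problem setup

Let $X_t\in\mathbb R^d$ solve

$$dX_t=f(X_t,t)\,dt+G(X_t,t)\,dW_t,\qquad t\ge0, \tag{3}$$

where $W$ is a $d$-dimensional Brownian motion, and put $D=\frac12GG^T$. The associated FP equation is

$$\partial_tp_t=-\nabla\cdot(p_tf)+\nabla\cdot\nabla\cdot(p_tD). \tag{4}$$

We write $P_{s,t}\varphi(x)=\mathbb E[\varphi(X_t)\mid X_s=x]$, and $\mu P_{s,t}$ for the law of $X_t$ when $X_s\sim\mu$. Densities are identified with their measures.

An *approximation on $[s,t]$* is a pair $(u,\hat p)$, smooth on $\mathbb R^d\times[s,t]$, such that each $\hat p_r$ is a positive probability density and

$$\partial_r\hat p_r+\nabla\cdot(\hat p_ru)=0.$$

In A-PFRM, $s=0$, $u$ is the neural velocity field, and $\hat p_r$ is the density generated by its flow. The exact solution with the same initial density is $p_r=\hat p_sP_{s,r}$. The probability flow residual is

$$\mathcal R=u-\big(f-\nabla\cdot D-D\nabla\log\hat p_r\big). \tag{5}$$

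The adaptive loss of [1], its weighted version, and the error are

$$L(r)=\int|\mathcal R|^2\hat p_r\,dx,\qquad L_D(r)=\int\mathcal R^TD^{-1}\mathcal R\,\hat p_r\,dx,\qquad H(t)=D_{KL}(\hat p_t\|p_t). \tag{6}$$

We seek bounds on $H(t)$ whose constants do not depend on $s$, $t$, the initial density or the approximation.

## 3. Stability analysis and error bound

We first represent the residual as a perturbation of the drift. We then derive a Poincaré inequality for the transition laws and show that it is equivalent to the error bound.

### 3.1. Notation and assumption

Let $C_b^1$ be the space of bounded functions with bounded continuous gradient. We write $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and we allow the Wasserstein distances $W_1,W_2$ to be infinite. Set

$$\mathcal A_r=f\cdot\nabla+D:\nabla^2,\qquad \Gamma_r(\varphi)=\nabla\varphi^TD(\cdot,r)\nabla\varphi,\qquad V_{s,t}\varphi=P_{s,t}\varphi^2-(P_{s,t}\varphi)^2.$$

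A measure $\mu$ satisfies LSI$(\alpha)$ if $D_{KL}(\nu\|\mu)\le I(\nu|\mu)/(2\alpha)$ for all $\nu$, where $I(\nu|\mu)=\int|\nabla\log(d\nu/d\mu)|^2d\nu$. This implies the Poincaré inequality $\alpha\operatorname{Var}_\mu\varphi\le\int|\nabla\varphi|^2d\mu$, and it implies Gaussian tails [15]. We also use the Donsker–Varadhan formula

$$D_{KL}(\nu\|\mu)=\sup_{g\in C_b^1}\Big\{\int g\,d\nu-\log\int e^g\,d\mu\Big\}.$$

The following assumption is in force throughout Section 3.

**Assumption 1 (Regularity and ellipticity).** The coefficients $f$ and $G$ are smooth. There are constants $K\ge0$ and $0<\lambda\le\Lambda$ such that $\lambda I\le D\le\Lambda I$ and, for all $x,y,t$,

$$2(x-y)\cdot\big(f(x,t)-f(y,t)\big)+3\|G(x,t)-G(y,t)\|_F^2\le2K|x-y|^2. \tag{7}$$

The drift may grow superlinearly. By standard theory, (3) has a unique global solution and its transition laws have densities. For $\varphi\in C_b^1$, the function $P_{r,t}\varphi(x)$ is continuous for $r\le t$, is smooth for $r<t$, and solves $(\partial_r+\mathcal A_r)P_{r,t}\varphi=0$.

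The next lemma collects classical semigroup estimates [15] and the Bismut–Elworthy–Li formula [16].

**Lemma 2 (Finite-time estimates).** Fix $s<t$ and $x$. For $\varphi\in C_b^1$, put $\mathcal E(r)=2P_{s,r}\Gamma_r(P_{r,t}\varphi)(x)$. Then, at the point $x$, with $h=t-s$ and any $T>0$,

$$|\nabla P_{s,t}\varphi|^2\le e^{2Kh}P_{s,t}|\nabla\varphi|^2, \tag{8}$$

$$V_{s,t}\varphi=\int_s^t\mathcal E(r)\,dr, \tag{9}$$

$$2\lambda he^{-2Kh}|\nabla P_{s,t}\varphi|^2\le V_{s,t}\varphi\le2\Lambda he^{2Kh}P_{s,t}|\nabla\varphi|^2, \tag{10}$$

$$\int_{\max(s,t-T)}^t\mathcal E(r)\,dr\le2\Lambda Te^{2KT}P_{s,t}|\nabla\varphi|^2. \tag{11}$$

If $h\ge1$ and $|\xi|=1$, there is a centered random variable $\Theta$, not depending on $\varphi$, such that

$$\xi\cdot\nabla P_{s,t}\varphi(x)=\mathbb E[\varphi(X_t)\Theta],\qquad \mathbb E\Theta^4\le9e^{4K}/\lambda^2.$$

*Proof.* Consider solutions started at $x$ and $y$ with the same noise. Itô's formula and (7) give $\|X_r^x-X_r^y\|_{L^4}\le e^{K(r-s)}|x-y|$. By localization, the difference quotients in direction $\xi$ converge in probability to the solution $J_r$ of the linearized equation. They are bounded in $L^4$, so

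$$\|J_r\|_{L^4}\le e^{K(r-s)},\qquad \xi\cdot\nabla P_{s,t}\varphi(x)=\mathbb E[\nabla\varphi(X_t)\cdot J_t].$$

This proves (8). Itô's formula also gives

$$\varphi(X_t)=P_{s,t}\varphi(x)+\int_s^t\nabla P_{r,t}\varphi(X_r)^TG(X_r,r)\,dW_r,$$

and the Itô isometry yields (9). Applying (8) on $[s,r]$ and on $[r,t]$ gives

$$2\lambda e^{-2K(r-s)}|\nabla P_{s,t}\varphi|^2\le\mathcal E(r)\le2\Lambda e^{2K(t-r)}P_{s,t}|\nabla\varphi|^2,$$

which proves (10) and (11).

Finally, take $\Theta=\int_s^{s+1}(G(X_r,r)^{-1}J_r)\cdot dW_r$. By the isometry,

$$\mathbb E[\varphi(X_t)\Theta]=\int_s^{s+1}\mathbb E[\nabla P_{r,t}\varphi(X_r)\cdot J_r]\,dr=\xi\cdot\nabla P_{s,t}\varphi(x).$$

The moment bound follows from $\mathbb E\Theta^4\le36\int_s^{s+1}\mathbb E|G^{-1}J_r|^4dr$ and $|G^{-1}z|^2\le|z|^2/(2\lambda)$. ∎

### 3.2. Stochastic representation of the probability flow residual

The following representation replaces the boundary flux assumption of [1]. It is a smooth case of the superposition principle, and we include a proof that requires no moments.

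**Lemma 3 (The residual as a drift).** Let $(u,\hat p)$ be an approximation on $[s,t]$ with $\int_s^tL\,dr<\infty$. Then the solution of

$$d\hat X_r=(f+\mathcal R)(\hat X_r,r)\,dr+G(\hat X_r,r)\,dW_r,\qquad \hat X_s\sim\hat p_s,$$

does not explode on $[s,t]$, and $\hat X_r\sim\hat p_r$ for every $r\in[s,t]$.

*Proof.* By (5), $\hat p$ solves (4) with $f$ replaced by $f+\mathcal R$. Let $\zeta_n$ be the exit time of $\hat X$ from the ball $B_n$ of radius $n$, and let $\zeta=\lim_n\zeta_n$.

Fix $r$ and $0\le\varphi\in C_c^\infty(B_n)$. Let $\psi_v$, $s\le v\le r$, solve $(\partial_v+\mathcal A_v+\mathcal R\cdot\nabla)\psi_v=0$ in $B_n$, with zero boundary values and $\psi_r=\varphi$. Since $\psi\ge0$, its gradient on $\partial B_n$ is a nonpositive multiple of the outward normal $\mathbf n$. Integration by parts gives

$$\frac d{dv}\int_{B_n}\psi_v\hat p_v\,dx=-\int_{\partial B_n}\hat p_v\,\mathbf n^TD\nabla\psi_v\,dS\ge0.$$

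Therefore $\mathbb E[\varphi(\hat X_r);\,r<\zeta_n]=\int_{B_n}\psi_s\hat p_s\le\int\varphi\hat p_r$. Letting $n\to\infty$, we see that the law of $\hat X_r$ restricted to $\{r<\zeta\}$ is dominated by $\hat p_r$. In particular,

$$\mathbb E\int_s^{t\wedge\zeta}|\mathcal R(\hat X_r,r)|^2dr\le\int_s^tL\,dr<\infty.$$

Let $\Phi(x)=\log(1+|x|^2)$. Then $|\nabla\Phi|\le1$, and Assumption 1 gives $\mathcal A_r\Phi\le C$ on $\mathbb R^d\times[s,t]$. For almost every starting point $x$,

$$\mathbb E_x\Phi(\hat X_{t\wedge\zeta_n})\le\Phi(x)+C(t-s)+\mathbb E_x\int_s^{t\wedge\zeta}|\mathcal R|\,dr<\infty$$

uniformly in $n$. Hence there is no explosion. The dominated law has total mass one, so it equals $\hat p_r$. ∎

Part (a) below is the classical Girsanov bound. Part (b) uses coupling by change of measure, following Wang [17]. A related passage from Wasserstein to KL errors for discretizations is due to Altschuler and Chewi [18].

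**Lemma 4 (Entropy estimates).** Let $\hat X$ solve $d\hat X_r=(f(\hat X_r,r)+b_r)\,dr+G(\hat X_r,r)\,dW_r$ on $[a,t]$, where $b$ is progressively measurable and $\int_a^t\mathbb E|b_r|^2dr<\infty$. Let $\mu_r$ be the law of $\hat X_r$, and let $h=t-a>0$.

(a) We have

$$D_{KL}(\mu_t\|\mu_aP_{a,t})\le\frac14\int_a^t\mathbb E\big[b_r^TD(\hat X_r,r)^{-1}b_r\big]dr. \tag{12}$$

(b) For every probability measure $\nu$,

$$D_{KL}(\mu_t\|\nu P_{a,t})\le\frac1{2\lambda}\Big(\int_a^t\mathbb E|b_r|^2dr+\frac{e^{2Kh}}hW_2^2(\mu_a,\nu)\Big). \tag{13}$$

*Proof.* (a) For $g\in C_b^1$, the function $\psi_r=\log P_{r,t}e^g$ is bounded, has bounded gradient, and satisfies $(\partial_r+\mathcal A_r)\psi_r=-\Gamma_r(\psi_r)$. Thus

$$\mathbb Eg(\hat X_t)-\mathbb E\psi_a(\hat X_a)=\int_a^t\mathbb E\big[b_r\cdot\nabla\psi_r-\Gamma_r(\psi_r)\big]dr\le\frac14\int_a^t\mathbb E[b_r^TD^{-1}b_r]\,dr.$$

By Jensen's inequality, $\mathbb E\psi_a(\hat X_a)\le\log\int e^g\,d(\mu_aP_{a,t})$. Take the supremum over $g$.

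(b) We may assume $W_2(\mu_a,\nu)<\infty$. Enlarge the probability space so that $Y_a\sim\nu$ is optimally coupled to $\hat X_a$ at time $a$. On $[a,t)$, solve

$$dY_r=\Big(f(Y_r,r)+b_r+\frac{\Delta_r}{t-r}\Big)dr+G(Y_r,r)\,dW_r,\qquad \Delta_r=\hat X_r-Y_r.$$

By (7), the process $e^{-2K(r-a)}|\Delta_r|^2/(t-r)^2$ is a nonnegative local supermartingale. Hence $Y$ does not explode on $[a,t)$, and

$$\frac{\mathbb E|\Delta_r|^2}{(t-r)^2}\le\frac{e^{2Kh}}{h^2}W_2^2(\mu_a,\nu).$$

Apply (a) to $Y$ on $[a,r]$. It bounds $D_{KL}(\mathrm{Law}(Y_r)\|\nu P_{a,r})$ by the right side of (13). As $r\uparrow t$, these two laws converge weakly to $\mu_t$ and $\nu P_{a,t}$. Joint lower semicontinuity of the KL divergence finishes the proof. ∎

Lemmas 3 and 4(a) give (1) on every interval $[s,t]$.

### 3.3. Poincaré inequality for the transition laws

We call (3) *coarsely contractive* if there are $\tau\ge1$, $q\in(0,1)$ and $B>0$ such that

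$$W_1(\delta_xP_{s,s+\tau},\delta_yP_{s,s+\tau})\le q|x-y|+B\qquad\text{for all }s\ge0,\ x,y\in\mathbb R^d. \tag{14}$$

The constant $B$ may be arbitrarily large, so only distant points are required to contract.

**Lemma 5 (From coarse contraction to the Poincaré inequality).** If (14) holds, there is $\alpha>0$, depending only on $K,\lambda,\Lambda,\tau,q,B$, such that

$$\alpha\,V_{s,t}\varphi\le P_{s,t}|\nabla\varphi|^2\qquad\text{for all }0\le s\le t,\ \varphi\in C_b^1. \tag{15}$$

*Proof.* The positive constants $C_i,c_i$ below depend only on the six listed parameters.

*Step 1: decay for bounded functions.* We adapt the weighted-seminorm argument of Hairer and Mattingly [19]. Put

$$r_0=\frac{2B}{1-q},\qquad \varepsilon=\frac12\exp\Big(-\frac{e^{2K}r_0^2}{2\lambda}\Big),\qquad \beta=\frac\varepsilon{2B},\qquad [\varphi]=\sup_{x\ne y}\frac{|\varphi(x)-\varphi(y)|}{1+\beta|x-y|}.$$

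Let $\mu=\delta_xP_{s,s+\tau}$ and $\nu=\delta_yP_{s,s+\tau}$. The measures $(\mu-\nu)^\pm$ have mass $\mathrm{TV}(\mu,\nu)$. By Kantorovich–Rubinstein duality, their optimal transport cost is $W_1(\mu,\nu)$. Coupling them optimally gives

$$|P_{s,s+\tau}\varphi(x)-P_{s,s+\tau}\varphi(y)|\le[\varphi]\big(\mathrm{TV}(\mu,\nu)+\beta W_1(\mu,\nu)\big).$$

Suppose $|x-y|\le r_0$. Use (13) with $b=0$ and $h=1$, followed by the Bretagnolle–Huber inequality $\mathrm{TV}\le1-\frac12e^{-D_{KL}}$ [20, Lemma 2.6]. Total variation does not increase in time, so $\mathrm{TV}(\mu,\nu)\le1-\varepsilon$. The last factor above is then at most $1-\varepsilon/2+\beta q|x-y|$. If $|x-y|>r_0$, that factor is at most $1+\beta\frac{1+q}2|x-y|$. Consequently,

$$[P_{s,s+\tau}\varphi]\le\eta[\varphi],\qquad \eta=\max\Big\{1-\frac\varepsilon2,\ q,\ \frac{1+\beta(1+q)r_0/2}{1+\beta r_0}\Big\}<1.$$

For $t-s\ge1$, the function $\psi=P_{s+1,t}\varphi$ therefore satisfies $[\psi]\le2\eta^{\lfloor(t-s-1)/\tau\rfloor}\|\varphi\|_\infty$. Define

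$$\psi_1(x)=\inf_y\{\psi(y)+\beta[\psi]\,|x-y|\}.$$

This function is bounded and $\beta[\psi]$-Lipschitz, and $0\le\psi-\psi_1\le[\psi]$. Applying the upper bound in (10) to mollifications of $\psi_1$ gives

$$(V_{s,s+1}\psi)^{1/2}\le\big(1+\beta e^K\sqrt{2\Lambda}\big)[\psi].$$

The lower bound in (10), on $[s,s+1]$, now yields

$$\|\nabla P_{s,t}\varphi\|_\infty\le C_1e^{-c_1(t-s)}\|\varphi\|_\infty,\qquad t-s\ge1. \tag{16}$$

*Step 2: decay relative to the variance.* Fix $x$, a unit vector $\xi$, and $t-s\ge1$. Let $Z=\mathbb E[\Theta\mid X_t]$, with $\Theta$ from Lemma 2. Then $\xi\cdot\nabla P_{s,t}\varphi(x)=\mathbb E[\varphi(X_t)Z]$ for all $\varphi\in C_b^1$. Since $Z$ is a function of $X_t$, (16) implies $\mathbb E|Z|\le C_1e^{-c_1(t-s)}$. Also $\mathbb EZ=0$ and $\mathbb EZ^4\le9e^{4K}/\lambda^2$. Hölder's inequality gives

$$\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}\le C_2e^{-c_2(t-s)}.$$

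By the Cauchy–Schwarz inequality,

$$|\nabla P_{s,t}\varphi|^2\le C_2e^{-c_2(t-s)}V_{s,t}\varphi,\qquad t-s\ge1. \tag{17}$$

*Step 3: absorption.* The law of total variance gives $P_{s,r}V_{r,t}\varphi\le V_{s,t}\varphi$. Thus (17), applied on $[r,t]$, shows that

$$\mathcal E(r)\le2\Lambda C_2e^{-c_2(t-r)}V_{s,t}\varphi,\qquad s\le r\le t-1.$$

Choose $T\ge1$ with $2\Lambda C_2e^{-c_2T}/c_2\le\frac12$. By (9) and (11),

$$V_{s,t}\varphi\le\tfrac12V_{s,t}\varphi+2\Lambda Te^{2KT}P_{s,t}|\nabla\varphi|^2.$$

This is (15) with $\alpha^{-1}=4\Lambda Te^{2KT}$. ∎

The next implication appears in [14] for Langevin diffusions with additive noise.

**Lemma 6 (Gradient decay).** If (15) holds, then

$$|\nabla P_{s,t}\varphi|^2\le M^2e^{-2\kappa(t-s)}P_{s,t}|\nabla\varphi|^2\qquad\text{for all }0\le s\le t,\ \varphi\in C_b^1, \tag{18}$$

with $\kappa=\alpha\lambda$ and $M^2=e(1+K/\kappa)$.

*Proof.* Put $h=1/(2(K+\kappa))$. For $t-s\le h$, the claim follows from (8). Otherwise, let

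$$m(r)=V_{s,r}(P_{r,t}\varphi)(x)=\int_s^r\mathcal E(v)\,dv.$$

By (15), $m'(r)\ge2\lambda P_{s,r}|\nabla P_{r,t}\varphi|^2\ge2\kappa m(r)$. Hence

$$m(s+h)\le e^{-2\kappa(t-s-h)}m(t)\le\alpha^{-1}e^{-2\kappa(t-s-h)}P_{s,t}|\nabla\varphi|^2.$$

By (10), $|\nabla P_{s,t}\varphi|^2\le e^{2Kh}m(s+h)/(2\lambda h)$. The resulting prefactor is $e^{2(K+\kappa)h}/(2\kappa h)=M^2$. ∎

### 3.4. Relative entropy error bound

We use Kuwada's duality [21, Theorem 2.2] in the following form. Let $P$ be a weakly continuous Markov kernel on $\mathbb R^d$, and let $c>0$. The inequality $|\nabla P\varphi|^2\le c^2P|\nabla\varphi|^2$ holds for all bounded Lipschitz $\varphi$ if and only if $W_2(\mu P,\nu P)\le cW_2(\mu,\nu)$ for all probability measures $\mu,\nu$. Here $|\nabla\varphi|$ denotes the local Lipschitz constant.

For $s<t$, our kernels have densities and are strong Feller by (10). Mollification therefore extends (18) to bounded Lipschitz functions, and (18) is equivalent to

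$$W_2(\mu P_{s,t},\nu P_{s,t})\le Me^{-\kappa(t-s)}W_2(\mu,\nu)\qquad\text{for all }\mu,\nu,\ 0\le s\le t. \tag{19}$$

**Lemma 7 (Upper bound on the error).** Suppose (18) holds for some $M\ge1$ and $\kappa>0$. Then every approximation satisfies, for every $\gamma\in(0,2\kappa)$,

$$H(t)\le\frac{eM^2(K+\kappa)}{\lambda(2\kappa-\gamma)}\int_s^te^{-\gamma(t-r)}L(r)\,dr. \tag{20}$$

*Proof.* We may assume $\int_s^tL\,dr<\infty$. Let $\hat X$ be given by Lemma 3. For $r<r'$, start a solution $X$ of (3) at $X_r=\hat X_r$, with the same noise. By (7), the function $y(v)=e^{-2K(v-r)}\mathbb E|\hat X_v-X_v|^2$ satisfies $y(v)\le2\int_r^v\sqrt y\sqrt L$. Hence $\sqrt{y(v)}\le\int_r^v\sqrt L$. This computation is justified by stopping when $|\hat X-X|$ reaches $n$ and then using Fatou's lemma. It follows that

$$W_2(\hat p_{r'},\hat p_rP_{r,r'})\le e^{K(r'-r)}\int_r^{r'}\sqrt{L(v)}\,dv.$$

Take a partition $s=r_0<\dots<r_n=a\le t$. The triangle inequality along the measures $\hat p_{r_k}P_{r_k,a}$, together with (19), gives

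$$W_2(\hat p_a,p_a)\le\sum_{k=0}^{n-1}Me^{-\kappa(a-r_{k+1})}e^{K(r_{k+1}-r_k)}\int_{r_k}^{r_{k+1}}\sqrt{L(v)}\,dv.$$

Letting the mesh tend to zero, we obtain

$$W_2(\hat p_a,p_a)\le M\int_s^ae^{-\kappa(a-r)}\sqrt{L(r)}\,dr. \tag{21}$$

Put $h=1/(2(K+\kappa))$, and suppose $t-s>h$. For $a=t-h$, (21) and the Cauchy–Schwarz inequality give

$$\frac{e^{2Kh}}hW_2^2(\hat p_a,p_a)\le C_*\int_s^ae^{-\gamma(t-r)}L(r)\,dr,\qquad C_*=\frac{2eM^2(K+\kappa)}{2\kappa-\gamma}.$$

Since $C_*\ge e\ge e^{\gamma h}$, we also have $\int_a^tL\,dr\le C_*\int_a^te^{-\gamma(t-r)}L\,dr$. Inserting both estimates into (13) with $\nu=p_a$ proves (20). If $t-s\le h$, then (20) follows from (12) and $C_*\ge e^{\gamma h}$. ∎

For the converse, we test an assumed error bound on small residuals.

**Lemma 8 (Linear response).** Let $s<t'\le t$. Let $Q$ be a continuous, bounded, uniformly positive definite symmetric matrix field on $\mathbb R^d\times[s,t']$. Suppose that

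$$H(t)\le\int_s^{t'}\!\!\int\mathcal R^TQ\mathcal R\,\hat p_r\,dx\,dr$$

for every approximation on $[s,t]$ with Gaussian initial density and with residual compactly supported in $\mathbb R^d\times(s,t')$. Then, for all $x$ and $\varphi\in C_b^1$,

$$\int_s^{t'}P_{s,r}\big[(\nabla P_{r,t}\varphi)^TQ^{-1}\nabla P_{r,t}\varphi\big](x)\,dr\le2V_{s,t}\varphi(x). \tag{22}$$

*Proof.* Fix a Gaussian density $p_s$ and a field $b\in C_c^\infty(\mathbb R^d\times(s,t');\mathbb R^d)$. Let $p^\epsilon_r$ be the density of the diffusion with drift $f+\epsilon b$ and initial density $p_s$. It is smooth and positive, by parabolic regularity and the strong maximum principle. Together with the velocity $f+\epsilon b-\nabla\cdot D-D\nabla\log p^\epsilon_r$, it forms an approximation with residual $\epsilon b$. By (12) and Pinsker's inequality, $p_r^\epsilon\to p_r$ in total variation as $\epsilon\to0$, uniformly in $r$.

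Itô's formula for $P_{r,t}\varphi$ gives

$$\int\varphi\,(p_t^\epsilon-p_t)\,dx=\epsilon\int_s^{t'}\!\!\int b\cdot\nabla P_{r,t}\varphi\;p_r^\epsilon\,dx\,dr.$$

Taking $g=\epsilon\varphi$ in the Donsker–Varadhan formula, we find

$$D_{KL}(p_t^\epsilon\|p_t)\ge\epsilon^2\Big(\int_s^{t'}\!\!\int b\cdot\nabla P_{r,t}\varphi\;p_r\,dx\,dr-\tfrac12\operatorname{Var}_{p_t}\varphi+o(1)\Big).$$

Comparing this with the assumed upper bound yields

$$\int_s^{t'}\!\!\int\big(b\cdot\nabla P_{r,t}\varphi-b^TQb\big)p_r\,dx\,dr\le\tfrac12\operatorname{Var}_{p_t}\varphi.$$

The admissible fields $b$ are dense in $L^2(p_r\,dx\,dr)$, so we may take $b=\frac12Q^{-1}\nabla P_{r,t}\varphi$. Finally, let $p_s$ converge weakly to $\delta_x$. The integrands are bounded and continuous, and (22) follows. ∎

We can now state the main theorem.

**Theorem 9 (Characterization of the error bound).** Under Assumption 1, the following statements are equivalent.

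1. **Coarse contraction.** Condition (14) holds for some $\tau\ge1$, $q\in(0,1)$ and $B>0$.

2. **Poincaré inequality.** Condition (15) holds for some $\alpha>0$.

3. **Error bound.** There are $C,\gamma>0$ such that every approximation on every interval $[s,t]$ satisfies
$$H(t)\le C\int_s^te^{-\gamma(t-r)}L(r)\,dr. \tag{23}$$

4. **Strict gain for old residuals.** There are $\theta\in(0,1)$ and $T>0$ such that
$$H(t)\le\frac\theta4\int_s^tL_D(r)\,dr$$
for every approximation with $t-s>T$ whose residual vanishes on $[t-T,t]$.

Under statement 1, $\alpha$ can be chosen to depend only on $K,\lambda,\Lambda,\tau,q,B$. For any $\alpha$ in (15), put $C_0=e^2\big(1+K/(\alpha\lambda)\big)^2$. Then

$$H(t)\le\frac{C_0}\lambda\int_s^te^{-\alpha\lambda(t-r)}L(r)\,dr\le\frac{C_0}{\alpha\lambda^2}\big(1-e^{-\alpha\lambda(t-s)}\big)\sup_{s\le r\le t}L(r). \tag{24}$$

Moreover, the supremum of the admissible rates $\gamma$ in (23) is exactly twice the supremum of the rates $\kappa$ for which (19) holds with some $M$.

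*Proof.* Lemma 5 proves $1\Rightarrow2$, with the stated dependence of $\alpha$.

Assume statement 2. Lemma 6 gives (18), and hence (19). Since $W_1\le W_2$, statement 1 follows by taking $\tau$ large. Lemma 7 gives statement 3. Choosing $\gamma=\kappa=\alpha\lambda$ in (20) gives (24).

Assume statement 3. If the residual vanishes on $[t-T,t]$, then $L\le\Lambda L_D$ implies

$$H(t)\le C\Lambda e^{-\gamma T}\int_s^tL_D(r)\,dr.$$

This is statement 4 for large $T$.

Assume statement 4. For $t-s>T$, apply Lemma 8 with $t'=t-T$ and $Q=\frac\theta4D^{-1}$. It gives $\int_s^{t-T}\mathcal E(r)\,dr\le\theta V_{s,t}\varphi$. By (9) and (11),

$$(1-\theta)V_{s,t}\varphi\le2\Lambda Te^{2KT}P_{s,t}|\nabla\varphi|^2.$$

For $t-s\le T$, the same inequality follows from (10). This proves statement 2.

It remains to identify the rate. By Lemma 7, (19) implies (23) for every $\gamma\in(0,2\kappa)$. Conversely, assume (23), so that (15) also holds. Lemma 8 with $t'=t$ and $Q=Ce^{-\gamma(t-r)}I$ gives

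$$\int_s^te^{\gamma(t-r)}P_{s,r}|\nabla P_{r,t}\varphi|^2dr\le\frac{2C}\alpha P_{s,t}|\nabla\varphi|^2.$$

For $t-s\ge1$, restrict the integral to $[s,s+1]$. By (8), the left side is at least $e^{\gamma(t-s-1)-2K}|\nabla P_{s,t}\varphi|^2$. For $t-s<1$, use (8) directly. Thus (18), and hence (19), holds with $\kappa=\gamma/2$. ∎

The bound (24) has the same form as (2), but its constants do not involve the initial density. The next corollary verifies the hypothesis from the coefficients.

**Corollary 10 (A condition on the coefficients).** Suppose Assumption 1 holds. Suppose also that there are a symmetric positive definite matrix $S$ and constants $a,B_0>0$ such that, with $z=x-y$,

$$2z^TS\big(f(x,t)-f(y,t)\big)+\big\|S^{1/2}\big(G(x,t)-G(y,t)\big)\big\|_F^2\le2B_0-2a\,z^TSz \tag{25}$$

for all $x,y,t$. Then (24) holds, with $\alpha$ depending only on $K,\lambda,\Lambda,a,B_0$ and the extreme eigenvalues of $S$.

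*Proof.* Let $\Delta$ be the difference of two solutions started at $x$ and $y$ with the same noise. Itô's formula gives $\mathbb E\Delta_t^TS\Delta_t\le e^{-2a(t-s)}z^TSz+B_0/a$. This implies (14) for large $\tau$. ∎

Since $\|G(x,t)-G(y,t)\|_F^2\le8\Lambda d$, the noise term in (25) can always be absorbed into $B_0$, although $B_0$ may then depend on $d$. Dissipativity of the drift at large distances is therefore sufficient for every noise coefficient allowed by Assumption 1. This includes every Hurwitz linear drift with a smooth, bounded, Lipschitz perturbation.

The bound also applies to the expected loss used in training. If a fraction $\varrho>0$ of the collocation points is drawn from $\hat p_r$, that loss is at least $\varrho L(r)$. The Hutchinson estimator of the score is unbiased, because the trajectories do not depend on the probe vector. By Jensen's inequality, it can only increase the expected loss. These observations assume exact integration of the flow and do not account for finite-sample error.

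## 4. Test problems

We first consider three elementary cases. We then give an example that separates Theorem 9 from the time-uniform LSI hypothesis for every initial law.

### 4.1. Ornstein–Uhlenbeck, double-well and Brownian problems

For $dX_t=-X_t\,dt+\sqrt2\,dW_t$, the transition laws are Gaussian with covariance at most $I$. Thus $K=0$ and $\alpha=\lambda=1$, and (24) gives

$$H(t)\le e^2\int_0^te^{-(t-r)}L(r)\,dr$$

for every smooth positive initial density. For Cauchy initial data, $p_t$ satisfies no LSI at any time, so (2) does not apply. For a mixture of two Gaussians, the LSI constant in (2) tends to zero as the modes separate, while the bound above is unchanged.

Next, let $f(x,t)=x-|x|^2x+\Omega(t)x$, with $\Omega(t)$ smooth and skew-symmetric. Let $G$ be smooth, with $\lambda I\le D\le\Lambda I$ and $\|G(x,t)-G(y,t)\|_F\le\ell|x-y|$. The inequality

$$(x-y)\cdot(|x|^2x-|y|^2y)\ge\tfrac14|x-y|^4$$

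gives (7) and (25) with $K=1+3\ell^2/2$, $S=I$, $a=1$ and $B_0=(4+\ell^2)^2/4$. Hence (24) holds with constants depending only on $\lambda,\Lambda,\ell$.

For Brownian motion, $W_1(\delta_xP_{s,t},\delta_yP_{s,t})=|x-y|$, so (14) fails. By Theorem 9, the constant $1/4$ in (1) cannot be lowered, however long ago the residual vanished.

### 4.2. A problem with no time-uniform logarithmic Sobolev inequality

**Proposition 11.** In dimension one, there are coefficients that satisfy Assumption 1 and (14) and have the following property. For every initial law and every $\alpha>0$, the solution $p_t$ violates LSI$(\alpha)$ at arbitrarily large times.

*Proof.* We construct time blocks on which the LSI constant of one transition law becomes small. The drift then steers every solution close to the starting point of each block.

*Step 1: the diffusion coefficient.* For $h>0$ and $y\in\mathbb R$, define

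$$\rho=(h^4+y^2)^{1/4},\qquad U(h,y)=y\rho+\tfrac12h\rho^2,\qquad \mathcal D=U_h/U_y^2.$$

Put $\sigma=h/\rho$ and $\omega=y/\rho^2$, so that $\sigma^4+\omega^2=1$. Differentiation gives

$$U_y=\rho\big(1+\tfrac12\omega^2+\tfrac12\sigma\omega\big),\qquad U_h=\rho^2\big(\tfrac12+\sigma^4+\omega\sigma^3\big).$$

Since $|\omega|\sigma^3\le\min\{\sigma^4+\omega^2/4,\ 1/2\}$, we have

$$\tfrac12\rho\le U_y\le2\rho,\qquad \tfrac14\rho^2\le U_h\le2\rho^2,\qquad \tfrac1{16}\le\mathcal D\le8.$$

The function $U$ is smooth away from the origin, and $U(kh,k^2y)=k^3U(h,y)$ for $k>0$. Consequently,

$$|U_{yy}|+|\partial_y(\mathcal DU_y)|\le C/h,\qquad |\mathcal D_y|\le C/h^2. \tag{26}$$

*Step 2: one block.* Fix $\delta\in(0,\frac12]$ and put $T=1-\delta$. Set $w(t,y)=U(1-t,y)$, and evaluate $\mathcal D$ at $h=1-t$. Then $w_t+\mathcal Dw_y^2=0$. By (26), the equation $y'=2\mathcal Dw_y$ has a unique solution on $[0,T]$ with $y(T)=0$. Along it, $\frac d{dt}w=U_h\ge(1-t)^2/4$. Hence

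$$\Sigma:=w(T,0)-w(0,y(0))\ge\tfrac1{24},\qquad\text{while}\qquad w_y(T,0)=\delta.$$

For $N\ge1$, let

$$dX_t=\sqrt{2\mathcal D(1-t,X_t/N)}\,dW_t,\qquad X_0=Ny(0).$$

Write $Y=X/N$ and $\mu=\mathrm{Law}(X_T)$, and set

$$g(x)=\exp\big(N^2[w(T,x/N)-w(0,y(0))]\big).$$

Itô's formula gives $g(X_T)=\mathcal Me^\Xi$, where

$$\mathcal M=\exp\Big(N\int_0^T\sqrt{2\mathcal D}\,w_y\,dW_t-N^2\int_0^T\mathcal Dw_y^2\,dt\Big),\qquad \Xi=\int_0^T\mathcal Dw_{yy}\,dt.$$

By (26), $|\Xi|\le C_\delta$ uniformly in $N$. Novikov's condition holds because $w_y^2\le4(1+|y|)$ and $\sup_{t\le T}|Y_t|$ has Gaussian tails. Under the probability measure $\mathbb Q=\mathcal M\,\mathbb P$,

$$dY_t=2\mathcal Dw_y\,dt+N^{-1}\sqrt{2\mathcal D}\,d\widetilde W_t.$$

The drift is globally Lipschitz, so $\mathbb E_{\mathbb Q}Y_T^2\to0$ as $N\to\infty$.

Let $\nu=g\mu/\int g\,d\mu$. This is the law of $X_T$ under $e^\Xi\mathbb Q/\mathbb E_{\mathbb Q}e^\Xi$, so $\int(x/N)^2d\nu\to0$. Moreover, $|\log\int g\,d\mu|\le C_\delta$, and both $w(T,\cdot)$ and $w_y(T,\cdot)^2$ are continuous with subquadratic growth. It follows that

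$$N^{-2}D_{KL}(\nu\|\mu)\to\Sigma\ge\tfrac1{24},\qquad N^{-2}I(\nu|\mu)\to\delta^2.$$

Thus $\mu$ violates LSI$(13\delta^2)$ for all large $N$.

*Step 3: joining the blocks.* For $n\ge1$, apply Step 2 with $\delta_n=1/(n+1)$ and a large $N_n$, and denote the starting point by $x_n$. Put

$$G_n(x,t)=\sqrt{2\mathcal D(2n+1-t,\,x/N_n)},\qquad t_n=2n+1-\delta_n.$$

By (26), we may take $N_n$ so large that $G_n$ is 1-Lipschitz in $x$ for $t\le2n+1-\delta_n/2$. Choose smooth cutoffs $0\le\chi_n\le1$, equal to one on $[2n,t_n]$ and supported in the disjoint intervals $(2n-\frac12,\,2n+1-\delta_n/2)$. Define

$$G=1+\sum_{n\ge1}\chi_n(t)(G_n-1),\qquad f=-\sum_{n\ge1}a_n(t)(x-x_n).$$

Here $a_n\ge0$ is smooth, is supported in $(2n-\eta_n,2n)$ with $\eta_n<1$, and has integral $A_n\ge1$. We choose $\eta_n$ and $A_n$ below. The drift vanishes on every block $[2n,t_n]$.

Assumption 1 holds with $K=3/2$, $\lambda=1/16$ and $\Lambda=8$. Two solutions with the same noise remain ordered, so

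$$\mathbb E|X_t^x-X_t^y|=|x-y|\exp\Big(-\int_s^t\sum_na_n(r)\,dr\Big).$$

Hence (14) holds with $\tau=4$ and $q=1/e$.

An LSI with a fixed constant passes to weak limits, since it can be tested on $C_c^\infty$ functions. By Step 2 and the Feller property, there is $\varepsilon_n>0$ such that $\pi P_{2n,t_n}$ violates LSI$(13\delta_n^2)$ whenever $W_1(\pi,\delta_{x_n})\le\varepsilon_n$. This number does not depend on the choice of the functions $a_k$.

Variation of constants and $|G|\le4$ give

$$\mathbb E|X_{2n}-x_n|\le e^{-A_n}\big(\mathbb E|X_0|+C_n\big)+4\sqrt{\eta_n},\qquad C_n=2\max_{k\le n}|x_k|+4\sqrt{2n}.$$

Choose $A_n$ and $\eta_n$ so that $e^{-A_n}(n+C_n)+4\sqrt{\eta_n}\le\varepsilon_n$. If $\mathbb E|X_0|<\infty$, then $p_{t_n}$ violates LSI$(13\delta_n^2)$ for every $n\ge\mathbb E|X_0|$. Since $\delta_n\to0$, the claim follows in this case.

If $\mathbb E|X_0|=\infty$, then $X_t$ is a positive multiple of $X_0$ plus an integrable random variable. Thus $p_t$ has no first moment and satisfies no LSI. ∎

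For this equation, no initial density satisfies the hypothesis of (2) with a constant independent of the time horizon. Nevertheless, (24) holds for all initial densities and all horizons with one set of constants.

## 5. Conclusion

Under Assumption 1, the adaptive residual loss controls the KL error with exponentially fading memory, uniformly over initial densities and starting times, exactly when the dynamics are coarsely contractive. The corresponding functional inequality is the Poincaré inequality for the transition laws. With state-dependent noise, this is strictly weaker than a uniform LSI.

The estimate of [1] remains separately useful when an LSI is known for one particular solution. It does not require (7) or an upper bound on $D$, and Theorem 9 does not characterize bounds for a single fixed solution. Degenerate diffusion matrices, the divergence $D_{KL}(p_t\|\hat p_t)$, and discretization errors are not treated here.
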